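# The Exact Price of Additivity in Sparse Convex Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse convex clustering adds a group-lasso penalty on features to a fusion penalty on observations, so that one convex program may return both the clusters and the informative features. We determine when it does. For Gaussian mixtures with clusters of equal size, we give finite-sample necessary and sufficient conditions that share the same leading term. In high dimensions the outcome is decided by the signal-to-noise ratio of a *single* feature, however large the sample and the total separation are. For two clusters that cannot be found from pairwise distances alone, the threshold is $1+\sqrt2$. No distance-based fusion weights lower it, and the best feature weights lower it to exactly $\sqrt2$.

Our main theorem shows that such a barrier is inherent in adding the two kinds of penalty. If the fusion term is replaced by any rotation-invariant seminorm, even an intractable or distance-based one, the best threshold is exactly $1$. If the group lasso is also replaced by any columnwise seminorm, it is exactly $\sqrt{2/\pi}$. Explicit tractable penalties attain both values.

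## 1 Introduction

When most measured features are unrelated to the groups in a data set, clustering and feature selection depend on each other. Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011) replaces the search over partitions by a strictly convex program. Wang, Zhang, Sun and Fang (2018) extended it to perform both tasks at once. For a data matrix $X\in\mathbb R^{n\times p}$ with centered columns, their *sparse convex clustering* estimator $\widehat A$ minimizes

$$
\frac12\|X-A\|_F^2+\gamma_1\sum_{i<i'}w_{ii'}\|A_i-A_{i'}\|_q+\gamma_2\sum_{j=1}^p u_j\|a_j\|_2, \tag{1}
$$

where $A_i$ is a row of $A$, $a_j$ is a column, and $q\in\{1,2,\infty\}$. Equal rows of $\widehat A$ form a cluster, and the nonzero columns are the selected features.

Their theory bounds the prediction error and addresses the removal of noise features. It does not say when the informative features are kept or when the clusters are correct. In particular, it leaves open whether the program can pool many features that are individually weak, which is the main reason to treat the two tasks jointly.

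In this article we answer these questions for (1) and for the general design of a clustering penalty plus a feature penalty. Take two equal clusters with unit Gaussian noise. Let $s\gg\log n$ informative features have cluster means $\pm\theta$, and let there be so many noise features that pairwise distances cannot reveal the clusters. Exact recovery of clusters and features then has the following sharp thresholds.

| Clustering penalty | Feature penalty | Threshold for $\theta$ |
|---|---|---|
| $\ell_2$ fusion, best distance-based weights | group lasso | $1+\sqrt2$ |
| $\ell_2$ fusion, best distance-based weights | group lasso, best feature weights | $\sqrt2$ |
| best row penalty | group lasso | $1$ |
| best row penalty | best column penalty | $\sqrt{2/\pi}$ |

Row and column penalties are defined in Section 2.2. Above each threshold an explicit program succeeds with probability tending to one. Below it the methods in the class fail with probability tending to one, even when tuned with knowledge of the truth.

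The statistical problem itself is easy for every fixed $\theta>0$. Indeed, we show that changing both the clustering penalty and the feature weights removes the barrier, although neither change suffices alone.

### 1.1 Related Work

For convex clustering without a feature penalty, Chiquet et al. (2017) characterized fused clusters through subgradients. Recovery guarantees were given by Panahi et al. (2017), Jiang et al. (2020) and Sun et al. (2021), and prediction bounds by Tan and Witten (2015). Dunlap and Mourrat (2021) proved that two unit balls in high dimension need centers about $2\sqrt2$ apart. Their $\sqrt2$ has the same origin as ours, and the flow argument in Theorem 1 builds on these papers. The new element in that theorem is the exact interaction with the feature penalty.

The closest precedent for our main theorem is Oymak et al. (2015); see also Kliesch et al. (2019). They showed that, in compressed sensing, a combination of fixed norms needs the same order of measurements as the best single norm. Our problem behaves differently: the sum is far better than either term above a threshold, and fails below it. We find that threshold exactly, optimized over both penalties, and allow the penalties to depend on the data. Celentano and Montanari (2019) give sharp barriers for convex penalties in regression.

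The statistical and computational limits of sparse clustering were studied by Azizyan et al. (2013), Jin et al. (2017), Löffler et al. (2020) and Even et al. (2025). Their multistage algorithms succeed with $\theta\to0$, so the thresholds above are not caused by computational hardness.

### 1.2 Paper Organization

Section 2 defines the model and the penalties. Section 3 states the thresholds, Section 4 draws consequences for weights and tuning, and Section 5 summarizes. All proofs are in the Appendix.

## 2 Clustering with Additive Penalties

### 2.1 Model

The observations form $K\ge2$ clusters of equal size $n/K\ge2$. We observe

$$X=A_0+\Pi E,\qquad \Pi=I-\mathbf 1\mathbf 1^{\rm T}/n .$$

The rows of $A_0$ are constant on clusters and its columns are centered. The entries $E_{ij}\sim N(0,\sigma_j^2)$ are independent, and $\sigma_j=1$ except in Theorem 1. The informative set $\mathcal A$ indexes the nonzero columns of $A_0$, and $s=|\mathcal A|$. An unmarked vector norm is Euclidean.

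We say that $\widehat A$ *recovers the clusters* if two of its rows are equal precisely when they belong to the same cluster. *Exact recovery* means that, in addition, the selected set is $\mathcal A$.

In the *two-cluster model*, $A_0=z\mu^{\rm T}$, where $z$ is uniform on $\mathcal Z=\{z\in\{\pm1\}^n:\sum_i z_i=0\}$. We study it in the regime

$$
n\to\infty,\qquad \log p=o(n),\qquad s=o(p),\qquad n(1+\|\mu\|^4)=o(p). \tag{2}
$$

The last condition is what makes feature selection necessary. Under it, no function of the pairwise distances clusters better than chance, by Lemma 1. If instead $n\|\mu\|^4/p\to\infty$ and $\|\mu\|\to\infty$, distances suffice for consistent clustering (Ndaoud, 2022).

### 2.2 Penalties

We consider the minimizer, over matrices with centered columns, of

$$
\tfrac12\|X-A\|_F^2+\gamma F(A)+G(A). \tag{3}
$$

The solution of (1) is automatically centered.

A **row penalty** is a seminorm $F$ whose values on rank-one matrices have the form

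$$F(av^{\rm T})=f(a)\,\|v\|_q\qquad\text{for some }q\in[2,\infty].$$

Weighted fusion with $q=2$ or $q=\infty$ is a row penalty. So is every seminorm that is invariant under orthogonal transformations of feature space, such as the nuclear norm.

A **column penalty** has the form

$$G(A)=\Psi\big(\varphi(a_1),\dots,\varphi(a_p)\big),$$

where $\varphi$ is a seminorm and $\Psi$ is finite, convex, symmetric and nondecreasing in each argument. Examples are the group lasso, lasso, sparse group lasso, group SLOPE and weighted fusion with $q=1$.

Thus (3) contains (1) with equal $u_j$ for all three values of $q$, as well as both variants suggested in Remark 1 of Wang et al.

An object is **distance-based** if it is a measurable function of $W=XX^{\rm T}$, or equivalently of the pairwise Euclidean distances. This covers fixed choices, Gaussian kernel and nearest-neighbor weights, and weights obtained from a spectral embedding.

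## 3 Theoretical Properties

We begin with (1) for $q=2$ and $w_{ii'}=1$. Write $\gamma_1=\lambda/n$ and $\gamma_2u_j=\sqrt n\,\tau_j$. Let $P$ be the projection that averages within the true clusters, and put $R=(I-P)X$. The between-cluster and within-cluster standard deviations of feature $j$ are

$$m_j=\|Px_j\|/\sqrt n,\qquad r_j=\|(I-P)x_j\|/\sqrt n .$$

Define

$$
c_j=\sqrt{(\tau_j^2-m_j^2)_+},\qquad h_j=(r_j-c_j)_+,\qquad N=\|h\|,\qquad \kappa=K\sqrt{\frac{2n}{n-K}} .
$$

The quantity $N$ measures the noise that the group lasso leaves for the fusion term to absorb. Let $\bar A$ solve (1) with data $PX$, which is a problem on the $K$ cluster means only.

**Theorem 1.**

*(a) For any data and any $(\lambda,\tau)$, if $\widehat A$ recovers the clusters, then $\widehat A=\bar A$, the selected set is $\{j:m_j>\tau_j\}$, and*
$$\lambda\ge\kappa N .$$

*(b) Let $\tau$ be any function of $(PX,r_1,\dots,r_p)$. With probability at least $1-1/n$, $\widehat A$ recovers the clusters for every $\lambda$ such that $\bar A$ has $K$ distinct rows and*
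$$\lambda\ge\kappa\big(N+\|h\|_\infty\sqrt{6\log n}\big).$$

**Remark 1.** For $K=2$, the matrix $\bar A$ has two distinct rows exactly when $\lambda<2S$, where $S^2=\sum_j(m_j-\tau_j)_+^2$. Up to the lower-order terms in Theorem 1, some $\gamma_1$ therefore recovers the clusters if and only if

$$
\sum_j(m_j-\tau_j)_+^2\;>\;2\sum_j\Big(r_j-\sqrt{(\tau_j^2-m_j^2)_+}\Big)_+^2 .
$$

**Corollary 1.** *Fix $K$ and $\theta>0$, and take $u_j=1$. Suppose that the centers form a regular simplex and that each informative column of $A_0$ has norm $\theta\sqrt n$. Let $n\to\infty$ with $\log n=o(s)$, $s=o(p)$ and $\log p=o(n)$. The probability that some $(\gamma_1,\gamma_2)$ gives exact recovery tends to one if $\theta>1+\sqrt{K(K-1)}$, and to zero if $\theta<1+\sqrt{K(K-1)}$.*

One might hope that better penalties would allow small $\theta$. Our main theorem rules this out.

**Theorem 2.** *Consider the two-cluster model under (2), and any list of $e^{o(n)}$ distance-based pairs $(F,\varphi)$. For every $\eta>0$ there is $\delta>0$ such that the following holds with probability tending to one, simultaneously for all pairs in the list, all $\gamma\ge0$ and all $\Psi$.*

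*If the solution of (3) recovers the clusters and selects at most $\delta p$ features, then every selected feature $k$ satisfies*
$$|\mu_k|\ge\sqrt{2/\pi}-\eta .$$
*If $\varphi$ is the Euclidean norm, then every selected feature satisfies $|\mu_k|\ge1-\eta$.*

**Remark 2.** The conclusion applies to each feature separately. A feature below the threshold is lost even when other features make the clustering perfect.

The constants have a simple explanation. A row penalty strong enough to absorb the noise columns would also erase the signal, so the column penalty must absorb them. For the group lasso this requires shrinking every feature by one standard deviation. A general column penalty must still reject a noise column split at its median, and such a split has cluster means close to $\pm\sqrt{2/\pi}$.

Both constants are attained. Define the row penalty

$$
F_*(A)=\frac{8\sqrt{\log n}}{n}\sum_{i<i'}\|A_i-A_{i'}\|+2(\sqrt n+\sqrt s)\,\|A\|_*,
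$$

where $\|\cdot\|_*$ is the nuclear norm. Let $\omega_1\le\dots\le\omega_n$ be the expected order statistics of a standard normal sample. For $a\in\mathbb R^n$ with sorted entries $a_{(1)}\le\dots\le a_{(n)}$, put $\varphi_0(a)=\sum_i\omega_ia_{(i)}$. This seminorm is the rank dispersion of Jaeckel (1972) with normal scores.

**Theorem 3.** *Consider the two-cluster model under (2) with $\log n=o(s)$, and fix $\eta>0$. The penalty $F_*(A)+\sum_j\varphi(a_j)$ gives exact recovery with probability tending to one in either of these cases:*

*(a) $\min_{j\in\mathcal A}|\mu_j|\ge1+2\eta$ and $\varphi(a)=(1+\eta)\sqrt n\,\|a\|$;*

*(b) $\min_{j\in\mathcal A}|\mu_j|\ge\sqrt{2/\pi}+2\eta$ and $\varphi(a)=\varphi_0(a)+\eta\sqrt n\,\|a\|$.*

Both estimators are semidefinite programs of polynomial size. Finally, we return to (1) and optimize over its weights.

**Theorem 4.** *Consider (1) with $q=2$ in the two-cluster model under (2). Let $\log n=o(s)$, and let $|\mu_j|=\theta$ on $\mathcal A$ for a fixed $\theta>0$.*

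*(a) Let $u_j=1$. If $\theta>1+\sqrt2$, unit fusion weights with suitable tuning give exact recovery with probability tending to one. If $\theta<1+\sqrt2$, then for any distance-based fusion weights, with probability tending to one no $(\gamma_1,\gamma_2)$ gives exact recovery.*

*(b) If the weights $u_j\ge0$ may depend arbitrarily on the data, the same statements hold with $\sqrt2$ in place of $1+\sqrt2$.*

## 4 Practical Issues

### 4.1 Selection of Weights

Wang et al. recommend $u_j=1/\|\widehat a_j^{(0)}\|$, where $\widehat A^{(0)}$ solves (1) with $\gamma_2=0$. We take this pilot at the same $\gamma_1$ as the final fit. The rule gains about half of what Theorem 4 allows.

**Proposition 1.** *In the setting of Corollary 1 with $K=2$, these adaptive weights have the sharp threshold $\theta_{\rm ad}\approx1.883$, the root of $\theta-(1+\theta^2)^{-1/2}=\sqrt2$.*

To reach weak features, one can replace the fusion penalty by $F_*$ and also take weights from variance screening, a device used by Azizyan et al. (2013) and Jin et al. (2017).

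**Proposition 2.** *Consider the two-cluster model under (2). Put $\tau_j=0$ if $\|x_j\|^2>n+6\sqrt{n\log p}$, and $\tau_j=2$ otherwise. If*
$$\min_{j\in\mathcal A}\mu_j^2\ge10\sqrt{(\log p)/n}\qquad\text{and}\qquad\|\mu\|\ge5\sqrt{\log n},$$
*then the penalty $F_*(A)+\sqrt n\sum_j\tau_j\|a_j\|$ gives exact recovery with probability tending to one.*

### 4.2 Selection of Tuning Parameters

In Corollary 1 it suffices to take $\gamma_2$ slightly above $\sqrt n$ and $\gamma_1$ slightly above $K\sqrt{2s}/n$. The negative results are uniform in the tuning parameters, so stability selection cannot overcome them. The list in Theorem 2 also accommodates grids of parameters inside $F$ and $\varphi$, such as kernel bandwidths.

The two-cluster Gaussian simulations of Wang et al. obtain good clusterings at $\theta=0.6$ and $0.7$. There $n\|\mu\|^4/p$ is about $21$ and $12$, so the distances already carry information about the clusters. Our results describe what happens once further noise features remove that information.

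## 5 Summary

When feature selection is necessary for clustering, sparse convex clustering succeeds only if its features are individually strong. The same is true of every sum of a row penalty and a column penalty, and we have identified the required strength exactly.

The results concern Gaussian noise, equal cluster sizes, and clusters read from exact equalities among fitted rows. They do not restrict a second algorithm applied to $\widehat A$. The optimal additive threshold for more than two clusters remains open.

## Appendix

We use Gaussian concentration, the Azuma and bounded-differences inequalities, and the standard bounds on the extreme singular values of a Gaussian matrix. Statements involving $o(\cdot)$ and $O(\cdot)$ hold on events of probability tending to one. The columns of $E$ are denoted $e_j$. For two clusters we write $\widehat\mu=X^{\rm T}z/n$, so that $m_j=|\widehat\mu_j|$ and $\sqrt n(\widehat\mu-\mu)\sim N(0,I_p)$.

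### A.1 Proof of Theorem 1

By uniqueness and symmetry, $\bar A=P\bar A$. On $\{A:A=PA\}$ the objectives for $X$ and $PX$ differ by a constant. Hence $\widehat A$ recovers the clusters if and only if $\bar A$ has $K$ distinct rows and $\widehat A=\bar A$.

Suppose that $\bar A$ has $K$ distinct rows. Write $i\sim i'$ for distinct observations in the same cluster. The subgradients of the fusion term at $\bar A$ are the matrices $L\bar A+D$. Here $L$ is the graph Laplacian with weights $(\lambda/n)/\|\bar A_i-\bar A_{i'}\|$ on between-cluster pairs, and

$$
D_i=\sum_{i'\sim i}f_{ii'},\qquad f_{ii'}=-f_{i'i},\qquad\|f_{ii'}\|\le\lambda/n. \tag{A.1}
$$

Note that $PL\bar A=L\bar A$ and $PD=0$.

Applying $P$ to the optimality condition for $\bar A$ shows that $\bar B=PX-(I+L)\bar A$ is a subgradient of the group lasso at $\bar A$. If $\bar a_j=0$, then $\bar b_j=Px_j$, so $m_j\le\tau_j$. If $\bar a_j\ne0$, then $\langle Px_j,\bar a_j\rangle>\sqrt n\tau_j\|\bar a_j\|$ because $L\succeq0$, so $m_j>\tau_j$. This identifies the selected set.

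By Pythagoras, the group-lasso subgradients $B$ with $PB=\bar B$ are the matrices $\bar B+C$ such that $PC=0$ and column $j$ of $C$ has norm at most $\sqrt n\,c_j$. Therefore $\widehat A=\bar A$ if and only if $R=D+C$ for such a $C$ and some $D$ as in (A.1).

*(a)* Any such decomposition has $\|D\|_F\ge\sqrt n\,N$. There are $n(n-K)/(2K)$ unordered within-cluster pairs, and the sum of $\|D_i-D_{i'}\|^2$ over them is $(n/K)\|D\|_F^2$. Cauchy–Schwarz gives

$$
\|D\|_F^2=\sum_{i<i',\,i\sim i'}\langle f_{ii'},D_i-D_{i'}\rangle\le\frac\lambda K\sqrt{\frac{n-K}2}\,\|D\|_F .
$$

Hence $\lambda\ge\kappa N$.

*(b)* Obtain $D$ by multiplying column $j$ of $R$ by $h_j/r_j$. Put $C=R-D$ and $f_{ii'}=(K/n)(D_i-D_{i'})$. This is a valid decomposition if $\|D_i-D_{i'}\|\le\lambda/K$ whenever $i\sim i'$.

Given $(PX,r)$, the directions of the columns of $R$ are independent and uniform on the unit sphere of an $(n-K)$-dimensional space. Thus, for a fixed pair $i\sim i'$,

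$$\|D_i-D_{i'}\|^2=\frac{2n}{n-K}\sum_jh_j^2U_j^2,$$

where the $U_j$ are independent copies of $\sqrt{n-K}$ times one coordinate of a uniform unit vector. Their even moments are at most the Gaussian ones. The Chernoff bound of Laurent and Massart (2000, Lemma 1) therefore applies and yields

$$\mathbb P\Big\{\Big(\sum_jh_j^2U_j^2\Big)^{1/2}>\|h\|+\|h\|_\infty\sqrt{2t}\Big\}\le e^{-t}.$$

Take $t=3\log n$ and a union bound over pairs. ∎

For Remark 1, put $\bar A=zv^{\rm T}$. Then $v$ minimizes $\frac12\|\widehat\mu-v\|^2+\frac\lambda2\|v\|+\sum_j\tau_j|v_j|$. It vanishes exactly when the distance $S$ from $\widehat\mu$ to the box $\prod_j[-\tau_j,\tau_j]$ is at most $\lambda/2$.

### A.2 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Here all $\tau_j$ equal a common value $\tau$. Since $\log p=o(n)$, we have $\max_j|r_j-1|=o(1)$ and $\nu:=\max_j\|P\Pi e_j\|/\sqrt n=o(1)$.

The simplex has edge length $\Delta=\theta\sqrt{2Ks/(K-1)}$. At every nonnegative multiple of $A_0$, the fusion term has subgradient $(\lambda/\Delta)A_0$ and the group lasso has subgradient $(\tau/\theta)A_0$. The solution for data $A_0$ is thus

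$$tA_0,\qquad t=(1-\lambda/\Delta-\tau/\theta)_+ .$$

Also, any column with $m_j\le\tau$ vanishes in $\bar A$, because setting it to zero does not increase the objective. Such columns may be deleted from the problem.

Above the threshold, take $\tau=1+\eta$ and $\lambda=(1+\eta)K\sqrt{2s}$, with $\eta>0$ so small that $t>0$. Then $h_j=r_j\mathbf 1\{j\in\mathcal A\}$, so the inequality in Theorem 1(b) holds. The solution map is nonexpansive, so $\|\bar A-tA_0\|_F=O(\sqrt s)$. Each row of this difference is repeated $n/K$ times and hence has norm $o(\Delta)$. Thus $\bar A$ has $K$ distinct rows, and recovery is exact.

Conversely, suppose that recovery is exact. Then $h_j=r_j$ on $\mathcal A$, so $\lambda\ge(1-o(1))K\sqrt{2s}$.

Moreover, $\lambda$ is at most the diameter of the rows of $(PX)_{\mathcal A}$, which is $O(\sqrt s)$. Otherwise the pairwise differences of these rows, divided by $n$, would form a fusion subgradient certifying $\bar A=0$. Theorem 1(a) now gives

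$$(p-s)(1-o(1)-\tau)_+^2\le N^2=O(s),$$

so $\tau\ge1-o(1)$.

If $\lambda/\Delta+(\tau-\nu)/\theta\ge1$, then $PX=A_0+P\Pi E$ is a subgradient of the total penalty at zero, and again $\bar A=0$. The opposite inequality must therefore hold, and it gives $\theta\ge1+\sqrt{K(K-1)}-o(1)$. ∎

**Proposition 1.** Exact recovery requires $\lambda<2S=O(\sqrt s)$, so only such $\lambda$ matter. By the optimality condition, each pilot row is within $\lambda$ of the corresponding row of $X$. The rows of $X$ are at least $\sqrt p$ apart. Hence the pilot has no fused rows and equals $(I+L)^{-1}X$ for a Laplacian with $\|L\|_{\rm op}=O(\lambda/\sqrt p)=o(1)$.

With $\tau=\gamma_2/n$, it follows that $\tau_j=(1+o(1))\tau$ off $\mathcal A$, and $\tau_j=(1+o(1))\tau/\sqrt{1+\theta^2}$ on $\mathcal A$. As above, recovery forces $\tau\ge1-o(1)$. The condition $\kappa N\le\lambda<2S$ then gives $\theta-(1+\theta^2)^{-1/2}\ge\sqrt2-o(1)$.

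If $\theta>\theta_{\rm ad}$, take $\tau=1+\eta$ and $\lambda=2(1+\eta)\sqrt{2s}$ with $\eta$ small. Then $\lambda<2S$ and $h_j=r_j\mathbf 1\{j\in\mathcal A\}$. The proof of Theorem 1(b) applies to this vector $h$, which depends only on $r$. ∎

### A.3 Two Lemmas

The first lemma says that distance-based rules cannot single out the true labels.

**Lemma 1.** *Assume (2), and let $\mathbb Q$ be the law of $(z,W)$ when $\mu=0$. Every event $\mathcal E$ determined by $(z,W)$ satisfies $\mathbb P(\mathcal E)\le e^{o(n)}\mathbb Q(\mathcal E)^{1/2}$. In particular, for each $\epsilon>0$ there is $c>0$ such that, for large $n$, each of the following has probability at least $1-e^{-cn}$.*

*(i) For a given distance-based function $f$, the set $Z_f=\{a\in\mathcal Z:f(a)\le f(z)\}$ has at least $e^{-\epsilon n}2^n$ elements.*

*(ii) For a given distance-based $n\times n$ matrix $M$ with zero diagonal and absolute row sums at most one, $z^{\rm T}Mz\le\epsilon n$.*

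*Proof.* The law of $(z,W)$ does not change if $\mu$ is replaced by a uniform vector on the sphere of radius $\|\mu\|$. After this replacement, and given $z$, the likelihood ratio of $X$ against $\mu=0$ has second moment

$$\mathbb E\,e^{n\langle\mu',\mu''\rangle}\le\exp\{n^2\|\mu\|^4/(2p)\}=e^{o(n)},$$

where $\mu'$ and $\mu''$ are independent uniform points on that sphere. Cauchy–Schwarz gives the first claim.

Under $\mathbb Q$, the vector $z$ is independent of $W$, and $|\mathcal Z|\ge2^n/(n+1)$. At most $e^{-\epsilon n}2^n$ values of $z$ violate (i), so its failure has $\mathbb Q$-probability at most $(n+1)e^{-\epsilon n}$.

For (ii), first let the signs be independent. The lower and upper triangular parts of $z^{\rm T}Mz$ are martingales in the forward and reverse orders, with increments bounded by one. By Azuma's inequality, and then conditioning on $z\in\mathcal Z$, failure has $\mathbb Q$-probability at most $2(n+1)e^{-\epsilon^2n/8}$. ∎

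For $Z\subset\{\pm1\}^n$ with $|Z|\ge e^{-\epsilon n}2^n$, let $\xi$ be uniform on $\{\pm1\}^n$. Let $\zeta$ be a point of $Z$ nearest to $\xi$ in the Hamming distance $d$. The bounded-differences inequality gives $e^{-\epsilon n}\le\mathbb P\{d(\xi,\zeta)=0\}\le\exp\{-2(\mathbb E\,d(\xi,\zeta))^2/n\}$, so

$$
\mathbb E\,d(\xi,\zeta)\le n\sqrt{\epsilon/2}. \tag{A.2}
$$

Define the seminorm $\rho_Z(y)=\mathbb E|\langle y,\zeta\rangle|$. The second lemma says that subtracting a vector with small $\rho_Z$ cannot appreciably reduce any Lipschitz seminorm of Gaussian noise.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $\epsilon,\beta,c>0$ such that the following holds for large $n$. Let $|Z|\ge e^{-\epsilon n}2^n$, let $\psi$ be a seminorm with $\psi\le\sqrt n\|\cdot\|$, and let $g\sim N(0,I_n)$. Then*

$$
\mathbb P\big\{\exists y:\ \rho_Z(y)\le\beta\sqrt n,\ \ \psi(g-y)\le\mathbb E\psi(g)-\eta n\big\}\le e^{-cn}.
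$$

*Proof.* Put $\Gamma=\mathbb E(\xi-\zeta)(\xi-\zeta)^{\rm T}$. By (A.2), $\operatorname{tr}\Gamma\le3\sqrt\epsilon\,n$. Let $V$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $1/25$, so that $\dim V\le75\sqrt\epsilon\,n$. Khinchin's inequality states that $\mathbb E|\langle y,\xi\rangle|\ge\|y\|/\sqrt2$ (Szarek, 1976). Hence

$$
\rho_Z(y)\ge\Big(\frac1{\sqrt2}-\frac15\Big)\|y\|\ge\frac{\|y\|}2\qquad\text{for }y\perp V. \tag{A.3}
$$

Set $\alpha=\eta/12$ and $\beta=\eta/24$. Except with probability $e^{-n/2}$ we have $\|g\|\le2\sqrt n$. Since $\mathbb E\psi(g)\le n$, any $y$ in the event then lies in

$$\mathcal K=\{y:\rho_Z(y)\le\beta\sqrt n,\ \psi(y)\le3n\}.$$

The projection $P_V\mathcal K$ is a symmetric convex neighborhood of zero in $V$. Apply the volume bound for nets to it, modulo any subspace that it contains. This gives at most $(3/\alpha)^{\dim V}$ points $y_l\in\mathcal K$ such that the sets $P_Vy_l+\alpha P_V\mathcal K$ cover $P_V\mathcal K$.

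Every $y\in\mathcal K$ can therefore be written $y=y_l+\alpha y'+y''$ with $y'\in\mathcal K$ and $y''\perp V$. We have $\rho_Z(y'')\le3\beta\sqrt n$, so (A.3) gives $\|y''\|\le6\beta\sqrt n$. It follows that

$$\psi(y-y_l)\le3\alpha n+6\beta n=\eta n/2 .$$

By symmetry and convexity, $\mathbb E\psi(g-y_l)\ge\mathbb E\psi(g)$. Gaussian concentration thus bounds the probability of $\psi(g-y_l)\le\mathbb E\psi(g)-\eta n/2$ by $e^{-\eta^2n/8}$. Choose $\epsilon$ with $75\sqrt\epsilon\log(3/\alpha)\le\eta^2/16$ and take a union bound. ∎

### A.4 Proof of Theorem 2

We prove the bounds with $4\eta$ in place of $\eta$, for $\eta\in(0,1)$. Take $\epsilon$ and $\beta$ from Lemma 2, and decrease $\epsilon$ so that $\epsilon\le\eta^2/2$. Fix a pair $(F,\varphi)$. Every event below that depends on the pair fails with probability $O(e^{-cn})$, so a union bound will cover the list.

**Step 1: a seminorm adapted to the column penalty.** By Lemma 1(i), both $Z_f$ and $Z_\varphi$ have at least $e^{-\epsilon n}2^n$ elements. Put $\rho=\rho_{Z_f}$.

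For general $\varphi$, set $\psi(y)=\max_{a\in Z_\varphi}\langle y,a\rangle$ and $t_*=\sqrt{2/\pi}$. For Euclidean $\varphi$, set $\psi(y)=\sqrt n\|\Pi y\|$ and $t_*=1$. In both cases $\psi$ is the support function of a symmetric set of vectors $a$ satisfying

$$
a\perp\mathbf 1,\qquad\|a\|\le\sqrt n,\qquad\varphi(a)\le\varphi(z). \tag{A.4}
$$

For an independent $g\sim N(0,I_n)$ we also have

$$
\mathbb E_g\,\psi(g)\ge(t_*-\eta)n. \tag{A.5}
$$

This is immediate for large $n$ in the Euclidean case. In the general case, test $g$ against the point of $Z_\varphi$ nearest to $\operatorname{sign}(g)$. Signs and magnitudes are independent, so (A.2) shows that the expected inner product is at least $\sqrt{2/\pi}\,(1-\sqrt{2\epsilon})\,n$.

**Step 2: the noise columns.** Let $E_0$ be the block of $E$ indexed by $\mathcal A^c$. The matrix $W$, and hence $\rho$ and $\psi$, are determined by $\mathcal G=(z,E_{\mathcal A},E_0E_0^{\rm T})$.

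Write $E_0=(E_0E_0^{\rm T})^{1/2}O$. Here $O$ is a uniform matrix with orthonormal rows, independent of $\mathcal G$. Let $T$ be a fresh independent copy of $E_0E_0^{\rm T}$. Then $E'=T^{1/2}O$ is a standard Gaussian matrix independent of $\mathcal G$. Both square roots have eigenvalues $\sqrt{p-s}+O(\sqrt n)$, so

$$\|E_0-E'\|_F^2=O(n^2)=o(np).$$

Thus $\|e_j-e_j'\|\le\eta\sqrt n$ for all but $o(p)$ of the noise columns.

Apply Lemma 2 to each $e_j'$, conditionally on $\mathcal G$. By Markov's inequality, its event occurs for at most $p/16$ columns, except with probability $16e^{-cn}$. Since $\psi(x_j-e_j)=0$ for $j\notin\mathcal A$ and $s=o(p)$, all but at most $p/8$ of the indices $j$ satisfy

$$
\psi(x_j-y)\ge(t_*-3\eta)n\quad\text{for every }y\text{ with }\rho(y)\le\beta\sqrt n. \tag{A.6}
$$

**Step 3: optimality.** The remaining steps hold for all $\gamma$ and $\Psi$ at once. Suppose that $\widehat A=zv^{\rm T}$, where $J=\operatorname{supp}v$ is nonempty and $|J|\le\delta p$. In the space of centered matrices,

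$$X-\widehat A=Y+Y',\qquad Y\in\partial(\gamma F)(\widehat A),\quad Y'\in\partial G(\widehat A).$$

Put $b=Y^{\rm T}z/n$ and $b'=Y'^{\rm T}z/n$, so that $\widehat\mu=v+b+b'$. Let $q'\in[1,2]$ be conjugate to $q$. Because $F$ is a seminorm,

$$
\|Y^{\rm T}a\|_{q'}\le\gamma f(a)\quad(a\in\mathcal Z),\qquad n\langle b,v\rangle=\gamma f(z)\|v\|_q. \tag{A.7}
$$

Taking $a=z$ shows that $\langle b,v\rangle\ge\|b\|_{q'}\|v\|_q$, so $b_kv_k\ge0$ for every $k$.

Setting column $k$ of $\widehat A$ to zero cannot increase $G$, so $b_k'v_k\ge0$ as well. Therefore

$$
|b_k|+|b_k'|\le|\widehat\mu_k|\qquad(k\in J). \tag{A.8}
$$

**Step 4: the row penalty absorbs little noise.** By (A.7) and (A.8), $\gamma f(z)\le n\|\widehat\mu_J\|_{q'}$. For $a\in Z_f$, the power-mean inequality then gives

$$
\frac1p\sum_j|\langle y_j,a\rangle|\le p^{-1/q'}\|Y^{\rm T}a\|_{q'}\le np^{-1/q'}\|\widehat\mu_J\|_{q'}\le\frac{n\|\widehat\mu_J\|}{\sqrt p}.
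$$

Averaging over $a=\zeta$ gives the same bound for $p^{-1}\sum_j\rho(y_j)$.

Let $\chi=\sqrt n(\widehat\mu-\mu)$. With probability tending to one, $\sum_j\chi_j^4\le4p$, and then $\|\chi_J\|^2\le2\sqrt\delta\,p$ for every admissible $J$. Also $n\|\mu\|^2=o(p)$ by (2). Consequently

$$\frac1p\sum_j\rho(y_j)\le\big(\sqrt2\,\delta^{1/4}+o(1)\big)\sqrt n .$$

For a sufficiently small $\delta\le1/8$, depending only on $\eta$, all but $p/8$ columns have $\rho(y_j)\le\beta\sqrt n$. Some $j\notin J$ therefore satisfies both this bound and (A.6). For that column $y_j'=x_j-y_j$, so

$$\psi(y_j')\ge(t_*-3\eta)n .$$

**Step 5: exchanging two columns.** Fix $k\in J$ and a vector $a$ satisfying (A.4). In $\widehat A$, replace column $k$ by zero and column $j$ by $|v_k|a$. Since $\Psi$ is symmetric and nondecreasing, $G$ does not increase. The subgradient inequality gives

$$|v_k|\langle y_j',a\rangle\le v_k\langle y_k',z\rangle=n|v_k||b_k'| .$$

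Hence $\psi(y_j')\le n|b_k'|$, and so

$$
|b_k'|\ge t_*-3\eta\qquad\text{for every }k\in J. \tag{A.9}
$$

Finally, $\|\widehat\mu-\mu\|_\infty=o(1)$, so (A.8) yields $|\mu_k|\ge t_*-4\eta$. ∎

### A.5 Proofs of Theorem 3 and Proposition 2

We first show that in each case there is a deterministic $\tau\ge0$ such that, with probability tending to one:

1. for $j\notin\mathcal A$, $x_j$ is a subgradient at zero of the penalty on column $j$;
2. for $j\in\mathcal A$, $\tau z$ is a subgradient of that penalty at $z$, and $|\widehat\mu_j|>\tau$;
3. the vector $d$ with entries $d_j=(\widehat\mu_j-\tau\operatorname{sign}\widehat\mu_j)\mathbf 1\{j\in\mathcal A\}$ satisfies $\|d\|>\ell:=4\sqrt{\log n}+2+2\sqrt{s/n}$.

In Theorem 3(a), take $\tau=1+\eta$. Property 1 holds because $\max_j\|e_j\|=(1+o(1))\sqrt n$.

In Theorem 3(b), $\varphi_0$ is the support function of the set of permutations of $\omega$. Averaging the permutations that are maximal at $z$ gives the subgradient $(n^{-1}\sum_i|\omega_i|)z$. So we take $\tau=n^{-1}\sum_i|\omega_i|+\eta\le\sqrt{2/\pi}+\eta$.

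To check property 1 in this case, consider the distance from the sorted version of $e_j$ to $\omega$. It is a 1-Lipschitz function of $e_j$. By Jensen's inequality, its mean is at most $\sqrt n$ times the expected quadratic Wasserstein distance between two independent normal empirical measures, which is $o(\sqrt n)$. Since $\log p=o(n)$, the distance is $o(\sqrt n)$ uniformly in $j$. Thus each $\Pi e_j$ is within $\eta\sqrt n$ of a permutation of $\omega$, as required.

In both cases $|\widehat\mu_j|-\tau\ge\eta/2$ on $\mathcal A$. Hence $\|d\|\ge\eta\sqrt s/2>\ell$.

In Proposition 2, take $\tau=0$. We have $\|x_j\|^2=n\widehat\mu_j^2+nr_j^2$. Uniformly in $j$,

$$|nr_j^2-n|\le3\sqrt{n\log p},\qquad|\widehat\mu_j-\mu_j|\le2\sqrt{(\log p)/n}.$$

Hence $\widehat\mu_j=(1+o(1))\mu_j$ on $\mathcal A$, and the weights vanish exactly on $\mathcal A$. This gives properties 1 and 2. Property 3 follows from $\|d\|=(1+o(1))\|\mu\|$ and $s/n=o(\|\mu\|^2)$.

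Now put $u=d/\|d\|$ and $v=d-\ell u$, so that $\operatorname{supp}v=\mathcal A$. Let $R_{\mathcal A}$ be $R$ with its other columns set to zero. It is independent of $u$ given $z$. With probability tending to one,

$$\|R_{\mathcal A}u\|_\infty\le2\sqrt{\log n},\qquad\|R_{\mathcal A}\|_{\rm op}\le2(\sqrt n+\sqrt s).$$

Subtract the column subgradients in properties 1 and 2, with the signs of $v$, from $X-zv^{\rm T}$. The remainder is

$$
\Big[4\sqrt{\log n}\,zu^{\rm T}+R_{\mathcal A}uu^{\rm T}\Big]+\Big[2(\sqrt n+\sqrt s)\frac{zu^{\rm T}}{\sqrt n}+R_{\mathcal A}(I-uu^{\rm T})\Big].
$$

The first bracket is a subgradient of the fusion term of $F_*$ at $zv^{\rm T}$. Its first summand comes from the between-cluster pairs. Its second has the form (A.1), with $f_{ii'}=\frac2n\{(R_{\mathcal A}u)_i-(R_{\mathcal A}u)_{i'}\}u$ and $\lambda=8\sqrt{\log n}$.

The second bracket is a subgradient of the nuclear-norm term. Its last summand annihilates $z$ on the left and $u$ on the right, and satisfies the required operator-norm bound. Hence $\widehat A=zv^{\rm T}$. ∎

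### A.6 Proof of Theorem 4

**Sufficiency.** Part (a) is Corollary 1 with $K=2$. For (b), take unit fusion weights, with $\tau_j=0$ if $\|x_j\|^2>2n$ and $\tau_j=2$ otherwise. When $\theta>\sqrt2$, these weights vanish exactly on $\mathcal A$, and $S=(\theta+o(1))\sqrt s$ while $N=(1+o(1))\sqrt s$. Apply Theorem 1(b) with $\lambda=(\theta+\sqrt2)\sqrt s$.

**Necessity.** Absorb $\gamma_1$ into the fusion weights and fix a small $\epsilon>0$. Put $d_i=\sum_{i'\ne i}w_{ii'}$. Let $B$ consist of the $\lceil\epsilon n\rceil$ observations with the largest $d_i$, and let $d_*=\min_{i\in B}d_i$.

Let $w_{\rm out}$ be the total weight of between-cluster pairs. Let $w_{\rm in}$ be the total weight of within-cluster pairs that are not contained in $B$. We claim that

$$
w_{\rm in}\le(1+\epsilon)w_{\rm out}. \tag{A.10}
$$

This is trivial if $d_*=0$. Otherwise we apply Lemma 1(ii), with tolerance $\epsilon^2/8$, to two matrices. Neither depends on $\gamma_1$.

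The first matrix has entries $w_{ii'}/d_i$ in the rows $i\in B$ and is zero elsewhere. The lemma shows that the fraction of $d_i$ crossing between the clusters is at least $1/4$ on average over $B$. Hence $2w_{\rm out}\ge d_*\epsilon n/4$.

The second matrix is zero in the rows $i\in B$. In the other rows its entries are $w_{ii'}/d_*$ for $i'\in B$, and $w_{ii'}/(2d_*)$ for $i'\notin B$. The lemma gives $w_{\rm in}-w_{\rm out}\le\epsilon^2nd_*/8\le\epsilon w_{\rm out}$, which is (A.10).

Suppose now that $\widehat A=zv^{\rm T}$ with $\operatorname{supp}v=\mathcal A$. Put $u=v/\|v\|$, and define $Y,Y',b,b'$ as in Section A.4. Then $Y_i=\sum_{i'}w_{ii'}k_{ii'}$, where $k_{ii'}=-k_{i'i}$, $\|k_{ii'}\|\le1$, and $k_{ii'}=z_iu$ for between-cluster pairs. Therefore $b=(2w_{\rm out}/n)u$.

For $j\in\mathcal A$ we have $y_j'=\tau_j\operatorname{sign}(v_j)z$. So $Y$ equals $R_{\mathcal A}+zb^{\rm T}$ on these columns, and (A.8) gives

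$$
\frac{2w_{\rm out}}n=\|b\|\le\Big\{\sum_{j\in\mathcal A}(m_j-\tau_j)_+^2\Big\}^{1/2}. \tag{A.11}
$$

Let $H$ be $R_{\mathcal A}(I-uu^{\rm T})$ with the rows in $B$ set to zero. Since $\log n=o(s)$, all rows of $R_{\mathcal A}$ have norm $(1+o(1))\sqrt s$, and their pairwise distances are at most $(1+o(1))\sqrt{2s}$. Also $\|R_{\mathcal A}\|_{\rm op}^2=O(n+s)=o(ns)$. Uniformly in $u$ and $B$, it follows that

$$\|H\|_F^2\ge(1-\epsilon-o(1))\,ns,\qquad\max_{i,i'}\|H_i-H_{i'}\|\le(1+o(1))\sqrt{2s}.$$

Because $Hu=0$, between-cluster pairs contribute nothing to $\langle Y,H\rangle$. Neither do pairs inside $B$. Thus

$$\|H\|_F^2=\langle Y,H\rangle\le(1+o(1))\sqrt{2s}\;w_{\rm in}.$$

Combining this with (A.10) and (A.11) gives

$$
\Big\{\frac1s\sum_{j\in\mathcal A}(m_j-\tau_j)_+^2\Big\}^{1/2}\ge\frac{1-\epsilon}{1+\epsilon}\sqrt2-o(1).
$$

Since $m_j=\theta+o(1)$ on $\mathcal A$ and $\epsilon$ is arbitrary, this is impossible for $\theta<\sqrt2$, whatever the $\tau_j\ge0$ are. That proves (b).

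With equal feature weights, $\tau_j=|b_j'|\ge1-3\eta$ for every fixed $\eta>0$, by (A.9). The same inequality is then impossible for $\theta<1+\sqrt2$, which proves (a). ∎
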